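# A Short Proof of a 3/4-Approximation for Max Set Splitting and Max NAE SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Ye and Han proved, with the help of substantial numerical optimization, that a randomized semidefinite programming (SDP) algorithm approximates Max Set Splitting and Max NAE SAT within 0.7499. We give a short proof that the same algorithm has expected performance ratio at least 0.754, for arbitrary set sizes and nonnegative weights. The proof needs only one value of the perturbation probability and none of the inequalities that they add to the relaxation. Its numerical part consists of two linear bounds on the arcsine and five values of an explicit formula. The same lemmas give a randomized 0.81-approximation for satisfiable instances.

**Key words.** Max Set Splitting, Max NAE SAT, approximation algorithm, semidefinite programming, random perturbation.

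## 1 Introduction

An instance of *Max Set Splitting* consists of subsets $S_1,\dots,S_n$ of $U=\{1,\dots,m\}$ with weights $w_1,\dots,w_n\ge 0$. A partition of $U$ into two parts *splits* a set if the set meets both parts. We seek a partition for which the total weight of the split sets is as large as possible, and denote the optimum by $w^*$. Sets with fewer than two elements are never split, so we assume that there are none.

When every set has two elements, the problem is Max Cut, for which Goemans and Williamson [6] obtained the ratio 0.878 by rounding an SDP solution. When every set has four elements, a random partition gives $7/8$, and Håstad [7] proved that no larger ratio is possible unless P = NP. The general problem requires one method that serves all sizes. Andersson and Engebretsen [1] reached 0.724 by randomly perturbing the Goemans–Williamson partition. Zhang, Ye and Han [10] reached 0.7499 by strengthening the relaxation and using the outward rotation of Nesterov [8], Zwick [11] and Ye [9].

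In the more general problem *Max NAE SAT*, the sets are replaced by clauses of Boolean literals, and a clause is satisfied when its literals do not all have the same value. The two guarantees just mentioned extend to this problem. The larger ratios 0.7977 and 0.8279 were conjectured by Zwick [11] and by Avidor, Berkovitch and Zwick [2]. Under the Unique Games Conjecture, Brakensiek, Huang, Potechin and Zwick [3] showed that no ratio above 0.8739 is achievable.

The analysis in [10] first bounds the probability that a set is split before the perturbation. For each size up to 15 this leads to a nonconvex program, which is treated by optimality conditions, enumeration and numerical minimization. Sets of size two need a further convexity argument. The resulting bounds are then combined by a linear program over 101 perturbation probabilities.

In this paper we prove the ratio 0.754 for the same randomized algorithm without these steps. We never estimate the probability of a split before the perturbation. Instead we follow the *imbalance* of a set, that is, the average of its rounded signs. Given the imbalance, the probability that the set ends up unsplit is exactly a multiple of a hyperbolic cosine. This function lies below a parabola, and the second moment of the imbalance is controlled directly by the SDP constraint. The same argument gives 0.81 for satisfiable instances, where [10] gives 0.8097.

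The algorithm, including the constant 0.9795, is that of [1, 10]; only the analysis is new. The closest argument we know is due to Deng [4], for Max SAT. He also conditions on the rounded assignment and bounds the failure probability after independent flips by a quadratic, chosen separately for each clause length. Here the symmetry of the not-all-equal condition lets one formula serve all lengths. Our second moment estimate is of the kind used for Max Bisection by Frieze and Jerrum [5] and Ye [9].

Section 2 recalls the relaxation and the algorithm. Section 3 bounds the imbalance after rounding, and Section 4 treats the perturbation and proves the main theorem. Sections 5 and 6 deal with Max NAE SAT and with satisfiable instances.

## 2 Semidefinite programming relaxation

We use the relaxation of Andersson and Engebretsen [1]:

$$
\text{(SDP)}\qquad
\begin{array}{ll}
\text{Maximize} & \displaystyle\sum_{j=1}^n w_jz_j\\[2mm]
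\text{subject to} & \displaystyle\sum_{i,l\in S_j,\ i<l}\frac{1-X_{il}}2\ \ge\ (|S_j|-1)\,z_j\quad\text{for all } j,\\[2mm]
& 0\le z_j\le 1\ \text{ for all } j,\qquad X_{ii}=1\ \text{ for all } i,\qquad X\succeq 0 .
\end{array}
$$

Encode a partition by $x\in\{-1,1\}^m$, put $X=xx^T$, and let $z_j$ indicate whether $S_j$ is split. A split set of size $k$ contains at least $k-1$ separated pairs, so this point is feasible. Hence the optimum of (SDP) is at least $w^*$.

Throughout the paper $\theta=0.9795$. The algorithm has one further parameter $p\in(0,1/2]$, and we write $q=1-p$.

**Algorithm MSS**

1. *SDP solving.* Compute an optimal solution of (SDP), with matrix $X$.
2. *Randomized rounding.* Draw $u$ from the normal distribution $N(0,\theta X+(1-\theta)I)$ and set $\hat x_i=\operatorname{sign}(u_i)$.
3. *Perturbation.* Independently for each $i$, set $\tilde x_i=-\hat x_i$ with probability $p$ and $\tilde x_i=\hat x_i$ otherwise. Output $\tilde x$.

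The version in [10] also imposes $\sum_{i,l\in S_j,\ i<l}X_{il}\ge-\lfloor |S_j|/2\rfloor$. These inequalities hold for $X=xx^T$, because a sum of an odd number of signs is nonzero. That version also keeps the best output over $p=0,0.005,\dots,0.5$. Our bounds hold for *every feasible solution* of (SDP), and the main theorem uses only $p=0.1$. It therefore covers their version too.

## 3 Analysis of rounding

Fix a feasible solution of (SDP) and one set $S=S_j$. Write $k=|S|$ and $z=z_j$, and define the imbalance

$$
d=\frac1k\sum_{i\in S}\hat x_i\ \in[-1,1].
$$

We need one standard fact about Gaussian signs.

**Theorem 1** (see [6]). *If $g,h$ are jointly normal with mean $0$, variance $1$ and correlation $\rho$, then $\mathrm E[\operatorname{sign}(g)\operatorname{sign}(h)]=\frac2\pi\arcsin\rho$.*

Thus, for $i\ne l$,

$$
\mathrm E[\hat x_i\hat x_l]=f(X_{il}),\qquad\text{where}\quad f(x)=\frac2\pi\arcsin(\theta x).
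$$

**Lemma 1.** *For $-1\le x\le1$,*

$$
\text{(i)}\quad f(x)\le\frac1{12}+\frac45\,x,\qquad\qquad\text{(ii)}\quad f(x)\le\frac38+\frac{75}{64}\,x .
$$

**Proof.** For $b\in\{4/5,\,75/64\}$, let $g(x)=f(x)-bx$ and define $\psi\in(0,\pi/2)$ by $\cos\psi=2\theta/(\pi b)$. On $[-1/\theta,0]$ the function $g$ is concave and has the stationary point $-(\sin\psi)/\theta$. Its maximum there is therefore $\frac2\pi(\tan\psi-\psi)$. On $[0,1]$ it is convex, so its maximum is at an endpoint. Consequently

$$
\max_{-1\le x\le 1}g(x)\le\max\Big\{\frac2\pi(\tan\psi-\psi),\ f(1)-b\Big\}.
$$

Since $f(1)=0.8708\ldots$, the second term is below $1/12$ for both values of $b$. For $b=4/5$ we have $\psi=0.6769\ldots$ and $\tan\psi=0.8036\ldots$, so the first term is below $0.081<1/12$. For $b=75/64$ we have $\psi=1.0097\ldots$ and $\tan\psi=1.5911\ldots$, so it is below $0.371<3/8$. ∎

**Lemma 2.** *We have $\mathrm E[d^2]\le 1-z+z\mu_k$, where*

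$$
\mu_k=\frac1{12}+\frac45\Big(1-\frac2k\Big)^2+\frac7{60k}.
$$

**Proof.** Let $\sigma=\sum_{i,l\in S}X_{il}$, with the diagonal terms included. The constraint of (SDP) for $S$ says that $(k^2-\sigma)/4\ge(k-1)z$, that is,

$$
\sigma\le(1-z)k^2+z(k-2)^2 .
$$

By Lemma 1(i),

$$
k^2\,\mathrm E[d^2]=k+\sum_{i,l\in S,\ i\ne l}f(X_{il})\le k+\frac{k(k-1)}{12}+\frac45(\sigma-k)=\frac{k^2}{12}+\frac45\sigma+\frac{7k}{60}.
$$

Together these give $\mathrm E[d^2]\le(1-z)\big(\frac{53}{60}+\frac7{60k}\big)+z\mu_k$, and the coefficient of $1-z$ is at most $1$. ∎

## 4 Perturbation

Let $P$ be the probability that the final partition $\tilde x$ splits $S$. The next lemma is the key step.

**Lemma 3.**

$$
1-P\le 2(pq)^{k/2}+\big(q^{k/2}-p^{k/2}\big)^2\,\mathrm E[d^2].
$$

**Proof.** Condition on $\hat x$. Then $S$ has $k(1+d)/2$ elements of sign $+1$ and $k(1-d)/2$ elements of sign $-1$. All of them have sign $+1$ after the perturbation with probability

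$$
q^{k(1+d)/2}\,p^{k(1-d)/2}=(pq)^{k/2}e^{\beta d},\qquad\text{where}\quad\beta=\frac k2\ln\frac qp .
$$

For sign $-1$, replace $d$ by $-d$. Hence $S$ is unsplit with conditional probability $2(pq)^{k/2}\cosh(\beta d)$. Since $d^{2r}\le d^2$ for $r\ge1$, the power series of $\cosh$ gives

$$
\cosh(\beta d)\le1+(\cosh\beta-1)\,d^2 .
$$

Finally, $2(pq)^{k/2}(\cosh\beta-1)=q^k+p^k-2(pq)^{k/2}=(q^{k/2}-p^{k/2})^2$. Taking expectations proves the lemma. ∎

**Corollary 1.** *We have $P\ge(1-B_k(p))\,z$, where $B_k(p)=2(pq)^{k/2}+q^k\mu_k$.*

**Proof.** Put $A=2(pq)^{k/2}$ and $D=(q^{k/2}-p^{k/2})^2$. Then $A+D=p^k+q^k\le1$ and $0\le D\le q^k$. By Lemmas 2 and 3,

$$
1-P\le(1-z)(A+D)+z(A+D\mu_k)\le1-z+zB_k(p).\qquad∎
$$

**Lemma 4.** *If $p\ge0.1$ and $k\ge7$, then $B_{k+1}(p)\le B_k(p)$.*

**Proof.** When $k$ increases by one, $1-2/k$ is multiplied by $1+\frac2{(k+1)(k-2)}\le1.05$, and the other two terms of $\mu_k$ do not increase. Thus $q\mu_{k+1}\le0.9\cdot1.05^2\mu_k<\mu_k$. The term $2(pq)^{k/2}$ also decreases. ∎

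Now take $p=0.1$, so that $B_k(p)=2\cdot0.3^k+0.9^k\mu_k$. Direct substitution gives

| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\mu_k$ | $19/90$ | $5/16$ | $148/375$ | $11/24$ | $249/490$ |
| $B_k(0.1)\le$ | 0.2079 | 0.2213 | 0.2380 | 0.2451 | 0.2435 |

**Theorem 2.** *Let $p=0.1$. For every instance of Max Set Splitting and every feasible solution of (SDP), Steps 2 and 3 of Algorithm MSS split each set $S_j$ with probability at least $0.754\,z_j$. In particular, the expected weight split by Algorithm MSS is at least $0.754\,w^*$.*

**Proof.** For $k\ge3$, the table and Lemma 4 give $B_k(0.1)<0.246$, so $P\ge0.754z$ by Corollary 1.

For $k=2$, let $S=\{i,l\}$ and $x=X_{il}$. Then $z\le(1-x)/2$ and $\mathrm E[d^2]=(1+f(x))/2$. By Lemmas 3 and 1(ii),

$$
1-P\le0.18+0.32\,(1+f(x))\le0.62+0.375\,x .
$$

Hence $P\ge0.005+0.75\cdot\frac{1-x}2\ge0.755z$.

Multiplying by $w_j$ and summing over the sets proves the last assertion. ∎

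**Remark.** As usual [6], (SDP) is solved in polynomial time only to a prescribed accuracy. A feasible solution within a factor $0.999$ of the optimum gives expected weight at least $0.753w^*$. The weight never exceeds $w^*$, so one run reaches $\frac34w^*$ with probability at least $0.012$. The best of $O(\log(1/\delta))$ independent runs is therefore a $3/4$-approximation with probability at least $1-\delta$.

## 5 Max NAE SAT

Represent truth values by $\pm1$. Merge repeated literals within a clause. Set aside the clauses that contain two opposite literals, which are always satisfied, and those with a single literal, which never are. Setting these aside can only help the ratio. Each remaining clause has the form $(s_ix_i)_{i\in S}$, with $|S|\ge2$ and signs $s_i\in\{-1,1\}$ that depend on the clause.

In the constraint of (SDP) for this clause, replace $X_{il}$ by $X'_{il}=s_is_lX_{il}$. This gives a relaxation for the same reason as before. Steps 2 and 3 are unchanged.

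**Theorem 3.** *With this relaxation and $p=0.1$, Algorithm MSS has expected performance ratio at least $0.754$ for Max NAE SAT.*

**Proof.** Fix a clause. The vector $(s_iu_i)_{i\in S}$ has distribution $N(0,\theta X'+(1-\theta)I)$, where $X'$ is positive semidefinite with unit diagonal. Almost surely, its signs are the values of the literals after Step 2. Since the variables of the clause are distinct, Step 3 flips these literals independently with probability $p$. So Sections 3 and 4 apply to the clause with $X'$ in place of $X$. ∎

## 6 Satisfiable instances

An instance is *satisfiable* if some assignment satisfies all its clauses.

**Theorem 4.** *Satisfiable instances of Max NAE SAT, and hence of Max Set Splitting, have a randomized polynomial-time $0.81$-approximation algorithm.*

We first show that a larger $p$ helps when there are no clauses of size two.

**Lemma 5.** *Let $p=1/6$. For every feasible solution of the relaxation, a clause of size $k\ge3$ is satisfied with probability $P\ge0.8107z$.*

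**Proof.** As in Section 5, we may assume that no literal of the clause is negated. For $k=4,5,6,7$, the values of $B_k(1/6)$ are at most $0.1893$, $0.1730$, $0.1589$ and $0.1439$, respectively. Corollary 1 and Lemma 4 therefore settle all $k\ge4$.

For $k=3$, the indicator that the clause fails is $\frac14\big(1+\sum_{i<l}\tilde x_i\tilde x_l\big)$, where the sum is over its three pairs. We have $\mathrm E[\tilde x_i\tilde x_l]=(q-p)^2f(X_{il})=\frac49f(X_{il})$, and the SDP constraint reads $\sum_{i<l}X_{il}\le3-4z$. By Lemma 1(i),

$$
1-P\le\frac14+\frac19\Big(\frac14+\frac45(3-4z)\Big)=\frac{49-32z}{90}.
$$

Thus $P\ge(41+32z)/90\ge\frac{73}{90}z\ge0.811z$. ∎

Clauses of size two are removed by the substitution used in [10], where it is attributed to a referee.

**Proof of Theorem 4.** A clause with two literals forces them to be opposite in every satisfying assignment. Use this relation to eliminate one variable, merge repeated literals, and set aside the clauses that now contain opposite literals. The instance remains satisfiable, so no clause with a single literal appears. After at most $m$ such steps, all remaining clauses have size at least three.

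Every assignment to the remaining variables extends to the original ones so as to satisfy all the clauses set aside. By Lemma 5, Algorithm MSS with $p=1/6$ satisfies in expectation at least a fraction $0.8107$ of the remaining weight. The margin above $0.81$ allows for the accuracy of the SDP solution and for amplification by repetition, as in the remark after Theorem 2. ∎
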